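# THE SIMILARITY FORMULA: A DIMENSION-FREE MIN-MAX THEOREM FOR BERNOULLI AND OTHER CONCENTRATED ENSEMBLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, to leading order, the optimal value of convex estimation problems with $m$ non-Gaussian measurements. The rows of the sensing matrix are i.i.d. and centered, and their weighted sums satisfy convex concentration. This covers Bernoulli matrices, bounded independent entries, and log-Sobolev rows with dependent entries. The regularizer is any closed convex function on the unit ball. The loss is separable, convex, minimized at zero and of at most quadratic growth, and the responses are subgaussian. The answer replaces the Gaussian term of the convex Gaussian min-max theorem by a similarity between two scalar distributions. Its error is $O(m^{-1/45})$ in every ambient dimension, and it remains valid when universality fails. In particular, we obtain the restricted minimum singular value of a Bernoulli matrix on every closed convex subset of the unit ball, up to $o(\sqrt m)$.

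***Index Terms***— compressed sensing, sample complexity, restricted singular value, min-max theorem, non-universality

## 1. INTRODUCTION

Given a sensing matrix $\mathbf A\in\mathbb R^{m\times n}$ with rows $\mathbf a_i$, and responses $w_i$, a structured signal is commonly estimated by solving

$$\Phi=\min_{\mathbf x}\Big\{f(\mathbf x)+\frac1m\sum_{i=1}^m\ell(\langle\mathbf a_i,\mathbf x\rangle-w_i)\Big\},\tag{1.1}$$

with $f$ and $\ell$ convex. A basic instance is the restricted singular value (RSV) $\sigma_{\mathcal T}(\mathbf A)=\min_{\mathbf x\in\mathcal T}\|\mathbf{Ax}\|_2$ of a convex set $\mathcal T$. For Gaussian $\mathbf A$, Gordon's inequality [2] and its convex converse, the convex Gaussian min-max theorem [5, 6], reduce (1.1) to a problem involving only random vectors. The Gaussian sample complexity is also known precisely [3, 4].

Oymak and Hassibi [1] proposed to handle discrete ensembles by measuring their *similarity* to the Gaussian one. Their proportional mean decomposition gives bounds that do not depend on $n$, at the price of a constant factor. They left open the exact behavior and the case of non-i.i.d. ensembles.

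Most later work has identified conditions under which the Gaussian answer is universal [7–10]. These theorems restrict the growth of $n$ relative to $m$. For general losses they also rely on delocalized solutions or on nearly normal projections $\langle\mathbf a,\mathbf x\rangle$. Some restriction is necessary: Oymak and Tropp [7, Sec. 1.8] observed that universality fails for the $\ell_1$ loss on a shifted ball. Non-universal limits have been derived for ridge-regularized regression with elliptical rows [11] and for random features [12]. The closest work in aim is [13], which extends the Gaussian min-max theorem heuristically to concentrated designs, under regularity conditions on the loss and the regularizer.

We prove a formula that needs neither universality nor any relation between $m$ and $n$. It is built on the following notion.

**Definition 1.1** (Similarity). *For square-integrable real random variables $Y,R$ with quantile functions $Q_Y,Q_R$, let*
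$$c(Y,R)=\sup_{\text{couplings}}\mathbb E[YR]=\int_0^1Q_Y(u)Q_R(u)\,du.$$
*When a vector $\mathbf y\in\mathbb R^k$ appears as an argument, it stands for the empirical distribution of its entries.*

Write $|\mathbf y|=\|\mathbf y\|_2/\sqrt k$ for the root mean square of $\mathbf y\in\mathbb R^k$. For the Bernoulli RSV, the result is as follows.

**Theorem 1.1.** *Let $\mathbf B\in\mathbb R^{m\times n}$ have independent symmetric $\pm1$ entries, and let $\mathbf b$ be distributed as one row. For a nonempty closed convex subset $\mathcal T$ of the unit ball, set*
$$\mathcal E=\sup_{\mathbf y\in\mathbb R^m,\ |\mathbf y|=1}\ \mathbb E\min_{\mathbf x\in\mathcal T}\Big\{c(\mathbf y,\langle\mathbf b,\mathbf x\rangle)+\frac1m\langle\mathbf B^T\mathbf y,\mathbf x\rangle\Big\}.\tag{1.2}$$
*There is an absolute constant $C$ such that, with probability at least $1-Ce^{-m^{1/6}}$,*
$$\Big|\frac1m\sigma_{\mathcal T}^2(\mathbf B)-\max(\mathcal E,0)^2\Big|\le Cm^{-1/45}.$$

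The supremum in (1.2) lies outside the expectation, and the similarity term is a deterministic convex function of $\mathbf x$. The only randomness left is the vector $\mathbf B^T\mathbf y$, whose coordinates are i.i.d.

Section 2 proves the general formula for (1.1). Sections 3 and 4 evaluate it in two situations where the Gaussian prediction is wrong.

**Notation:** $W_p$ is the Wasserstein distance between laws on $\mathbb R$, and $\ell^*$ is the convex conjugate of $\ell$. We write $\mathbf y'\preceq\mathbf y$ if, after a permutation of $\mathbf y'$, each $y_i'$ lies between $0$ and $y_i$. Logarithms are natural.

## 2. THE SIMILARITY FORMULA

**Definition 2.1** (Concentrated ensemble). *Let $(\mathbf a_i,w_i)$ be i.i.d. copies of $(\mathbf a,w)\in\mathbb R^n\times\mathbb R$, with $\mathbb E\mathbf a=0$. The ensemble is $\kappa$-concentrated if $\mathbb P(|w|\ge t)\le2e^{-t^2/\kappa^2}$ and*
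$$\mathbb P\big(|F(\mathbf A^T\mathbf y)-\mathbb EF(\mathbf A^T\mathbf y)|\ge t\big)\le2e^{-t^2/\kappa^2}\tag{2.1}$$
*for all $t\ge0$, all $\mathbf y$ with $\|\mathbf y\|_2=1$, and all convex $1$-Lipschitz $F$. The response $w$ may depend on $\mathbf a$.*

We abbreviate
$$c(\mathbf y;\mathbf x)=c(\mathbf y,\langle\mathbf a,\mathbf x\rangle-w),\qquad L(\mathbf y)=\frac1k\sum_{i=1}^k\ell^*(y_i)\quad\text{for }\mathbf y\in\mathbb R^k.$$

**Theorem 2.1** (Similarity formula). *Let the ensemble be $\kappa$-concentrated. Let $f$ be proper, closed and convex, with domain in the unit ball. Let $\ell$ be convex with $0\le\ell(t)\le|t|+t^2$. Define*
$$\Psi=\sup_{\mathbf y\in\mathbb R^m}\Big\{\mathbb E\min_{\mathbf x}\Big[f(\mathbf x)+c(\mathbf y;\mathbf x)+\frac1m\langle\mathbf A^T\mathbf y,\mathbf x\rangle\Big]-L(\mathbf y)\Big\}.\tag{2.2}$$
*Then $|\Phi-\Psi|\le Cm^{-1/45}$ with probability at least $1-Ce^{-m^{1/6}}$, where $C$ depends only on $\kappa$.*

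A domain of radius $\rho\ge1$ is handled by rescaling, which replaces $\kappa$ by $\rho\kappa$.

### 2.1. Examples

- Independent bounded entries satisfy (2.1), by Talagrand's inequality [14]. So do rows obeying a log-Sobolev inequality, and Lipschitz images of Gaussian vectors [15]. In each case $\kappa$ depends only on the corresponding constant.
- Admissible responses include $w=\langle\mathbf a,\mathbf x_0\rangle+\text{subgaussian noise}$ with $\|\mathbf x_0\|_2\le1$, and $w=\operatorname{sign}\langle\mathbf a,\mathbf x_0\rangle$.
- For standard Gaussian rows, $c(\mathbf y,\langle\mathbf a,\mathbf x\rangle)=c(\mathbf y,g)\|\mathbf x\|_2$ with $g\sim\mathcal N(0,1)$. The supremum of $c(\mathbf y,g)$ over $|\mathbf y|=1$ tends to $1$. Hence (1.2) becomes Gordon's expression $\mathbb E\min_{\mathcal T}\{\|\mathbf x\|_2+\langle\mathbf g,\mathbf x\rangle/\sqrt m\}+o(1)$.
- Suppose the entries are independent, have unit variance, and admit a proportional mean decomposition $\mathbb E[g_j\mid a_j]=c_Sa_j$ in the sense of [1]. This coupling gives $c(g,\langle\mathbf a,\mathbf x\rangle)\ge c_S\|\mathbf x\|_2$. Thus the constant of [1] bounds our similarity from below for a Gaussian profile $\mathbf y$. Formula (2.2) lets both the profile and the direction vary.

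The proof replaces the rows one small block at a time, in the spirit of Lindeberg's method and of leave-one-out arguments such as [11]. A small block moves the minimizer only slightly. On sets of small radius, the effect of a dual vector is nearly unchanged when its entries are permuted. The best dual vector is therefore ordered like the residuals, and this produces the similarity term.

### 2.2. Two lemmas

**Lemma 2.1.** *The following hold for a $\kappa$-concentrated ensemble.*

*(a) The function $c(\mathbf y;\cdot)$ is convex and $\sqrt2\kappa|\mathbf y|$-Lipschitz.*

*(b) $|c(Y,R)-c(Y,R')|$ is at most $\|Y\|_{L^2}W_2(R,R')$ and at most $\|Y\|_{L^\infty}W_1(R,R')$. For $\mathbf y,\mathbf z\in\mathbb R^k$, $c(\mathbf y,\mathbf z)$ is the maximum of $\langle\mathbf y,\mathbf z\rangle/k$ over permutations of $\mathbf y$.*

*(c) If $\mathbf y$ is split into blocks $\mathbf y_j$ containing fractions $\delta_j$ of its entries, then $\sum_j\delta_jc(\mathbf y_j;\mathbf x)\le c(\mathbf y;\mathbf x)$.*

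*(d) If $R'$ is centered and independent of $R$, then $c(Y,R+R')\ge c(Y,R)$.*

*(e) If $\mathbf y'\preceq\mathbf y$ and $F$ is convex and Lipschitz, then $\mathbb EF(\mathbf A^T\mathbf y')\le\mathbb EF(\mathbf A^T\mathbf y)$.*

*Proof.* For (a), $c(\mathbf y;\mathbf x)$ is a supremum, over couplings of $Y$ with $(\mathbf a,w)$, of affine functions of $\mathbf x$. Their slopes are bounded because (2.1) gives $\mathbb E\langle\mathbf a,\mathbf u\rangle^2\le2\kappa^2\|\mathbf u\|_2^2$. Part (b) follows from the quantile formula. For (c), mix the optimal couplings of the blocks. For (d), take $R'$ independent of an optimal pair $(Y,R)$.

For (e), the function $\theta\mapsto\mathbb EF(\sum_i\theta_iy_i\mathbf a_i)$ is convex on $[0,1]^m$. By Jensen's inequality, its value at each vertex is at most its value at $(1,\dots,1)$. Permutations do not matter because the rows are i.i.d. $\square$

The next lemma is a version of Milman's net argument [16]; see [17] for related non-Gaussian statements.

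**Lemma 2.2.** *Let $\mathbf A$ consist of $k$ rows of a $\kappa$-concentrated ensemble. Let $h$ be the support function of a compact set that contains $0$ and lies in the ball of radius $\rho>0$. Put $N(\mathbf y)=\mathbb Eh(\mathbf A^T\mathbf y)$, and let $0<\varepsilon\le1/2$. With probability at least $1-2e^{-k}$, every $\mathbf y\in\mathbb R^k$ satisfies*
$$|h(\mathbf A^T\mathbf y)-N(\mathbf y)|\le\varepsilon N(\mathbf y)+C\kappa\rho\sqrt{k\log(1/\varepsilon)}\,\|\mathbf y\|_2,$$
*where $C$ is absolute.*

*Proof.* Put $\eta=\varepsilon/5$ and $b=C_1\kappa\rho\sqrt{k\log(1/\varepsilon)}$. Define
$$\nu(\mathbf y)=N(\mathbf y)+(b/\eta)\|\mathbf y\|_2.$$
Both $N$ and $\nu$ are nonnegative and sublinear, and both are monotone for $\preceq$ by Lemma 2.1(e). Let $\nu_\pm=\nu(\pm\mathbf 1)$.

Use the grid on $\mathbb R$ with step $\eta/\nu_+$ to the right of $0$ and step $\eta/\nu_-$ to the left. Let $\mathcal G$ be the set of grid vectors whose coordinates use at most $k+2k/\eta$ steps in total. It has at most $(C/\eta)^k$ elements. For $C_1$ large, (2.1) and a union bound give, with probability at least $1-2e^{-k}$,
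$$|h(\mathbf A^T\mathbf z)-N(\mathbf z)|\le b\|\mathbf z\|_2\le\eta\nu(\mathbf z)\quad\text{for all }\mathbf z\in\mathcal G.$$
The vertices of the box $\mathcal Q=[-\eta/\nu_-,\eta/\nu_+]^k$ belong to $\mathcal G$ and have $\nu\le2\eta$. By convexity, $h(\mathbf A^T\mathbf v)\le3\eta$ for all $\mathbf v\in\mathcal Q$.

Now let $\nu(\mathbf y)=1$. Averaging the positive part $\mathbf y_+$ over all permutations gives $\nu_+\|\mathbf y_+\|_1/k\le\nu(\mathbf y_+)\le1$. The same holds for the negative part. Hence the grid roundings $\mathbf z$ and $\mathbf z'$ of $\mathbf y$, toward and away from zero, belong to $\mathcal G$. Moreover $\mathbf y-\mathbf z$ and $\mathbf z'-\mathbf y$ lie in $\mathcal Q$, and $\nu(\mathbf z')\le2$. Therefore
$$h(\mathbf A^T\mathbf y)\le h(\mathbf A^T\mathbf z)+3\eta\le N(\mathbf y)+4\eta,$$
$$h(\mathbf A^T\mathbf y)\ge h(\mathbf A^T\mathbf z')-3\eta\ge N(\mathbf y)-5\eta.$$
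By homogeneity, $|h(\mathbf A^T\mathbf y)-N(\mathbf y)|\le5\eta\nu(\mathbf y)$ for every $\mathbf y$. $\square$

### 2.3. Replacing one block

From here to the end of Section 2.4, $C$ and $c_0$ denote positive constants that depend only on $\kappa$ and may change between lines. We assume that $m$ is large in terms of $\kappa$, since Theorem 2.1 is otherwise vacuous.

Set $1/\varepsilon=\lfloor m^{1/45}\rfloor$. Split the rows into $M=\varepsilon^{-4}$ blocks whose sizes differ by at most one. Each block size $k$ satisfies
$$k\ge m^{8/9}\ge\varepsilon^{-40},\qquad \varepsilon^4/2\le\delta:=k/m\le2\varepsilon^4.$$
Choose $K=K(\kappa)$ with $K^4\ge1+\mathbb E(\langle\mathbf a,\mathbf x\rangle-w)^4$ for all $\|\mathbf x\|_2\le1$, and put $\Gamma=8K+3$.

The assumptions on $\ell$ give $\ell^*\ge\ell^*(0)=0$ and $\ell^*(t)\ge t^2/8-1/4$. Consequently $L$ is monotone for $\preceq$, and
$$L(\mathbf y)\le K|\mathbf y|\quad\text{implies}\quad|\mathbf y|\le\Gamma-1.\tag{2.3}$$

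Let $q$ clip a real number to $[-\varepsilon^{-2},\varepsilon^{-2}]$ and then round it toward zero to a multiple of $\varepsilon$. For any pair $(Y,R)$ with $\|Y\|_{L^2}\le\Gamma$, the inequalities of Hölder and Chebyshev give
$$\mathbb E|(Y-q(Y))R|\le\varepsilon\,\mathbb E|R|+\Gamma\|R\|_{L^4}\mathbb P(|Y|>\varepsilon^{-2})^{1/4}\le C\varepsilon\|R\|_{L^4}.\tag{2.4}$$
Let $\mathcal Y_k$ be the set of *nondecreasing* vectors $\mathbf y\in q(\mathbb R)^k$ with $|\mathbf y|\le\Gamma$. Such a vector is determined by the multiplicities of its values, so
$$\log\#\mathcal Y_k\le3\varepsilon^{-3}\log(m+1).\tag{2.5}$$

**Proposition 2.1** (Block replacement). *Let $(\mathbf A,\mathbf w)$ denote one block of $k$ measurements. Let $H$ be a fixed proper, closed, $\varepsilon$-strongly convex function with domain in the unit ball. Define*
$$P=\min_{\mathbf x}\Big\{H(\mathbf x)+\frac1m\sum_{i=1}^k\ell(\langle\mathbf a_i,\mathbf x\rangle-w_i)\Big\},$$
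$$D(\mathbf y)=\min_{\mathbf x}\Big\{H(\mathbf x)+\delta c(\mathbf y;\mathbf x)+\frac1m\langle\mathbf A^T\mathbf y,\mathbf x\rangle\Big\}-\delta L(\mathbf y).$$
*With probability at least $1-\exp(-c_0m^{8/45})$, we have $|P-\max_{\mathcal Y_k}D|\le C\varepsilon\delta$.*

*Proof.* Let $\mathbf x^*$ minimize $H$, and subtract a constant so that $H(\mathbf x^*)=0$. Put $\mathbf z=\mathbf{Ax}^*-\mathbf w$. Its entries are i.i.d. copies of the subgaussian variable $R=\langle\mathbf a,\mathbf x^*\rangle-w$. For $t\ge0$ and $\theta>0$, define
$$h_t(\mathbf y)=\max_{H(\mathbf x)\le t}\frac1m\langle\mathbf A^T\mathbf y,\mathbf x^*-\mathbf x\rangle,\qquad N_t(\mathbf y)=\mathbb Eh_t(\mathbf y),$$
$$G_\theta(\mathbf y)=\max_{\mathbf x}\Big\{\frac1m\langle\mathbf A^T\mathbf y,\mathbf x^*-\mathbf x\rangle-\theta H(\mathbf x)\Big\}=\sup_{t\ge0}\{h_t(\mathbf y)-\theta t\}.$$
Note that $0\le G_{1+\varepsilon}\le G_1\le G_{1-\varepsilon}$.

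*Step 1: a good event.* With the stated probability, all of the following hold:

(i) $\frac1k\sum_iz_i^4\le K^4$ and $W_1(\mathbf z,R)\le C\varepsilon^3$.

(ii) $|\langle\mathbf y,\mathbf{Ax}^*\rangle|\le\varepsilon k$ for all $\mathbf y\in\mathcal Y_k$.

(iii) $|h_t(\mathbf y)-N_t(\mathbf y)|\le\varepsilon N_t(\mathbf y)+C\delta\sqrt t/\varepsilon$ for all $|\mathbf y|\le\Gamma$ and all $t\in\{\varepsilon^5,2\varepsilon^5,\dots,1\}$.

For (i), clip the $z_i$ at $k^{1/10}$. This changes no entry except with probability $Ck\exp(-c_0k^{1/5})$, and it moves the law of $R$ by at most $C\exp(-c_0k^{1/5})$ in $W_1$. Hoeffding's inequality then gives the fourth moment bound, except with probability $\exp(-2k^{1/5})$. If $F$ is the clipped distribution function, the expected $W_1$ distance between it and the empirical law is at most $k^{-1/2}\int\sqrt{F(1-F)}\le Ck^{-1/2}$. By the bounded differences inequality, this distance exceeds its mean by $k^{-3/10}\le\varepsilon^3$ with probability at most $\exp(-k^{1/5}/2)$.

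For (ii), each $\mathbf y$ fails with probability at most $2\exp(-c_0\varepsilon^2k)$ by (2.1), and (2.5) permits a union bound. For (iii), strong convexity gives $\|\mathbf x-\mathbf x^*\|_2\le\sqrt{2t/\varepsilon}$ on $\{H\le t\}$. Apply Lemma 2.2 to each of the $\varepsilon^{-5}$ levels, using $\log(1/\varepsilon)\le1/\varepsilon$.

We work on this event from now on.

*Step 2: permuting a dual vector costs almost nothing.* Suppose $|\mathbf y|\le\Gamma$, $G_{1+\varepsilon}(\mathbf y)\le\varepsilon/2$ and $\mathbf y'\preceq(1-6\varepsilon)\mathbf y$. We claim that
$$G_{1-\varepsilon}(\mathbf y')\le G_{1+\varepsilon}(\mathbf y)+C\varepsilon\delta.\tag{2.6}$$
Lemma 2.1(e) gives $N_t(\mathbf y')\le(1-6\varepsilon)N_t(\mathbf y)$. Also $(1+\varepsilon)(1-6\varepsilon)\le(1-\varepsilon)(1-4\varepsilon)$. Applying (iii) to both vectors, we obtain for $t$ in the grid
$$h_t(\mathbf y')\le(1-4\varepsilon)h_t(\mathbf y)+C\delta\sqrt t/\varepsilon.$$
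The last term is at most $\varepsilon t+C\delta^2/\varepsilon^3\le\varepsilon t+C\varepsilon\delta$. Since $h_t(\mathbf y)\le(1+\varepsilon)t+G_{1+\varepsilon}(\mathbf y)$, it follows that
$$h_t(\mathbf y')\le(1-2\varepsilon)t+G_{1+\varepsilon}(\mathbf y)+C\varepsilon\delta.$$
This extends to all $t\in[0,1]$, because $h_t$ increases in $t$ and the grid step is at most $2\varepsilon\delta$. At $t=1$ it gives $h_1(\mathbf y')\le1-\varepsilon$. For $t\ge1$, convexity of $H$ then gives $h_t(\mathbf y')\le t\,h_1(\mathbf y')\le(1-\varepsilon)t$. This proves (2.6).

*Step 3: expressing both values through $G$.* Since $\ell$ is finite and convex, Fenchel duality applies and the dual maximum is attained:
$$P=\max_{\mathbf y\in\mathbb R^k}\Big\{\delta\Big(\frac{\langle\mathbf y,\mathbf z\rangle}k-L(\mathbf y)\Big)-G_1(\mathbf y)\Big\}.\tag{2.7}$$
For $\mathbf y\in\mathcal Y_k$, Lemma 2.1(a) and strong convexity give
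$$\delta|c(\mathbf y;\mathbf x)-c(\mathbf y;\mathbf x^*)|\le C\delta\|\mathbf x-\mathbf x^*\|_2\le\varepsilon H(\mathbf x)+C\varepsilon\delta.$$
Moreover $|c(\mathbf y;\mathbf x^*)-c(\mathbf y,\mathbf z)|\le\varepsilon^{-2}W_1(\mathbf z,R)\le C\varepsilon$. Together with (ii), these estimates yield
$$-G_{1-\varepsilon}(\mathbf y)-C\varepsilon\delta\ \le\ D(\mathbf y)-\delta\big(c(\mathbf y,\mathbf z)-L(\mathbf y)\big)\ \le\ -G_{1+\varepsilon}(\mathbf y)+C\varepsilon\delta.\tag{2.8}$$

*Step 4: the upper bound.* Let $\mathbf y$ attain (2.7). Comparing with $\mathbf y=0$ gives $\delta L(\mathbf y)+G_1(\mathbf y)\le\delta K|\mathbf y|$. By (2.3), $|\mathbf y|\le\Gamma$, and so $G_1(\mathbf y)\le C\delta\le\varepsilon/2$.

Let $\mathbf y'\in\mathcal Y_k$ be the increasing rearrangement of $q((1-6\varepsilon)\mathbf y)$. Then $L(\mathbf y')\le L(\mathbf y)$. By (2.4) and (i), $c(\mathbf y',\mathbf z)\ge\langle\mathbf y,\mathbf z\rangle/k-C\varepsilon$. Now (2.6) and the left side of (2.8) give $D(\mathbf y')\ge P-C\varepsilon\delta$.

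*Step 5: the lower bound.* Let $\mathbf y$ maximize $D$ over $\mathcal Y_k$. Since $D(\mathbf y)\ge D(0)=0$, (2.8) gives $G_{1+\varepsilon}(\mathbf y)\le C\delta\le\varepsilon/2$.

Let $\mathbf y'$ be $(1-6\varepsilon)\mathbf y$, rearranged in the order of $\mathbf z$. Then $\langle\mathbf y',\mathbf z\rangle/k\ge c(\mathbf y,\mathbf z)-C\varepsilon$ and $L(\mathbf y')\le L(\mathbf y)$. Insert $\mathbf y'$ in (2.7). By (2.6) and the right side of (2.8), $P\ge D(\mathbf y)-C\varepsilon\delta$. $\square$

### 2.4. From one block to the whole matrix

*Proof of Theorem 2.1.* Let block $j$ have matrix $\mathbf A_j$, size $k_j$ and weight $\delta_j=k_j/m$. Write $U_j(\mathbf x)$ for its contribution to the loss in (1.1), and put
$$V_j(\mathbf x,\mathbf y_j)=\delta_j\big(c(\mathbf y_j;\mathbf x)-L(\mathbf y_j)\big)+\frac1m\langle\mathbf A_j^T\mathbf y_j,\mathbf x\rangle.$$
For $0\le r\le M$, define
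$$\Phi_r=\max_{\mathbf y_1,\dots,\mathbf y_r}\ \min_{\mathbf x}\Big\{f(\mathbf x)+\frac\varepsilon2\|\mathbf x\|_2^2+\sum_{j\le r}V_j(\mathbf x,\mathbf y_j)+\sum_{j>r}U_j(\mathbf x)\Big\},$$
where $\mathbf y_j$ ranges over the elements of $\mathcal Y_{k_j}$ with $L(\mathbf y_j)<\infty$. Clearly $|\Phi_0-\Phi|\le\varepsilon/2$.

Fix $r$ and $\mathbf y_1,\dots,\mathbf y_{r-1}$. All terms other than the $r$-th add up to an $\varepsilon$-strongly convex function $H$, which is independent of block $r$. So Proposition 2.1 applies conditionally on the other blocks. By (2.5), there are at most $M\exp(3m^{7/45}\log(m+1))$ choices of $r$ and of the fixed vectors. A union bound gives $|\Phi_r-\Phi_{r-1}|\le C\varepsilon\delta_r$ for all $r$, and hence
$$|\Phi-\Phi_M|\le C\varepsilon,$$
except with probability $\exp(-c_0m^{8/45})$.

Let $\Psi_M$ be defined like $\Phi_M$, with an expectation inserted between the maximum and the minimum. For fixed $\mathbf y=(\mathbf y_1,\dots,\mathbf y_M)$, the minimum is a concave $1$-Lipschitz function of $\mathbf A^T\mathbf y/m$, and $|\mathbf y|\le\Gamma$. By (2.1), it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_0\varepsilon^2m)$. Another union bound gives $|\Phi_M-\Psi_M|\le\varepsilon$, except with probability $\exp(-c_0m^{8/45})$.

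It remains to compare the deterministic numbers $\Psi_M$ and $\Psi$. Lemma 2.1(c) gives $\Psi_M\le\Psi+\varepsilon/2$.

Conversely, take any $\mathbf y\in\mathbb R^m$ whose objective in (2.2) is at least $\min f$, the objective at $\mathbf y=0$. Evaluating the inner minimum at a minimizer of $f$ shows that $L(\mathbf y)\le K|\mathbf y|$. Thus $|\mathbf y|\le\Gamma-1$.

Sort the entries of $q(\mathbf y)$ and deal them cyclically into blocks $\mathbf y_1,\dots,\mathbf y_M$, starting with the larger blocks. The distribution function of $\mathbf y_j$ is uniformly within $2/k_j$ of that of $q(\mathbf y)$. Hence
$$W_2(\mathbf y_j,q(\mathbf y))^2\le8\varepsilon^{-4}/k_j\le\varepsilon^2.$$
In particular $\mathbf y_j\in\mathcal Y_{k_j}$. By Lemma 2.1(b), the symmetry of $c$, and (2.4),
$$c(\mathbf y_j;\mathbf x)\ge c(\mathbf y;\mathbf x)-C\varepsilon\quad\text{for all }\|\mathbf x\|_2\le1.$$
Finally, $(\mathbf y_1,\dots,\mathbf y_M)\preceq\mathbf y$. Passing to this vector does not increase $L$. By Lemma 2.1(e), it also does not decrease the expectation of the concave function
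$$\mathbf u\mapsto\min_{\mathbf x}\{f(\mathbf x)+c(\mathbf y;\mathbf x)+\langle\mathbf u,\mathbf x\rangle/m\}$$
at the corresponding weighted sum of rows. Thus $\Psi_M\ge\Psi-C\varepsilon$. Since $8/45>1/6$, the theorem follows. $\square$

### 2.5. Proof of Theorem 1.1

Take $w=0$, $\ell(t)=t^2/2$, and let $f$ be the convex indicator of $\mathcal T$. Then $\Phi=\sigma_{\mathcal T}^2(\mathbf B)/(2m)$ and $L(\mathbf y)=|\mathbf y|^2/2$. The expectation in (2.2) is positively homogeneous in $\mathbf y$, so
$$\Psi=\sup_{t\ge0}\{t\mathcal E-t^2/2\}=\max(\mathcal E,0)^2/2.\qquad\square$$

The same proof applies to every $\kappa$-concentrated ensemble and every compact convex $\mathcal T$, with $C$ depending on $\kappa$ and the radius of $\mathcal T$.

## 3. ON THE SAMPLE COMPLEXITY OF THE BERNOULLI ENSEMBLE

Theorem 1.1 remains informative when $m$ is proportional to $\log n$. In this regime, Bernoulli measurements can be strictly more efficient than Gaussian ones.

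Fix $s\ge1$, let $\mathbf x_0=(\mathbf e_1+\dots+\mathbf e_s)/s$, and put
$$\mathcal T=\{\mathbf v-\mathbf x_0:\ \|\mathbf v\|_1\le1,\ v_1=\dots=v_s=0\}.$$
Then $\sigma_{\mathcal T}$ is the smallest noise level at which $\mathbf x_0$ can be confused with a signal of disjoint support and no larger $\ell_1$ norm. Let $S$ be the average of $s$ independent signs, and define
$$I_s=\mathbb E\,d(S),\qquad d(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).$$

**Theorem 3.1.** *Fix $s$, and let $m\to\infty$ with $(\log n)/m\to\beta\in(0,\infty)$. If $\beta<I_s$, then $\sigma_{\mathcal T}(\mathbf B)/\sqrt m$ is bounded away from zero with probability tending to one. If $\beta>I_s$, it tends to zero in probability. For Gaussian matrices, the same holds with $1/(2s)$ in place of $I_s$.*

Since $d(u)>u^2/2$ for $u\ne0$, we have $I_s>1/(2s)$. The Bernoulli threshold $(\log n)/I_s$ is therefore below the Gaussian threshold $2s\log n$. For $s=1$ and $s=2$, it equals $s\log_2n$.

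*Proof.* Let $e(\mathbf y)$ be the expectation in (1.2), and put $\boldsymbol\xi=\mathbf B^T\mathbf y/m$. By Lemma 2.1(d),
$$e(\mathbf y)\ge c(\mathbf y,S)-\mathbb E\max_{j>s}|\xi_j|.\tag{3.1}$$
For a matching bound, choose $m$ disjoint groups of $n'=\lfloor(n-s)/m\rfloor$ coordinates outside the support. Let $\mathbf v$ be the average, over these groups, of the signed coordinate vector that minimizes $\langle\boldsymbol\xi,\cdot\rangle$. Then $\|\mathbf v\|_2=m^{-1/2}$, so for $|\mathbf y|=1$,
$$e(\mathbf y)\le c(\mathbf y,S)+m^{-1/2}-\mathbb E\max_{j\le n'}|\xi_j|.\tag{3.2}$$
In the Gaussian case, $S$ is replaced by $g/\sqrt s$ and both expected maxima tend to $\sqrt{2\beta}$. This gives the threshold $1/(2s)$.

Suppose $\beta<I_s$. The function $d$ is the conjugate of $\log\cosh$. Hence $Y=\operatorname{artanh}(\theta S)$ satisfies $\mathbb E[YS-\log\cosh Y]>\beta$ for some $\theta<1$. Choose $\mathbf y$ with entries in the support of $Y$ and with empirical law tending to that of $Y$. The exponential moment bound gives
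$$\mathbb E\max_j|\xi_j|\le\frac1m\Big(\log(2n)+\sum_i\log\cosh y_i\Big).$$
By (3.1) and homogeneity, $\liminf\mathcal E>0$.

Suppose $\beta>I_s$, and let $|\mathbf y|=1$. We may assume that $\mathbf y$ is nondecreasing. Put $u_i=m\int_{(i-1)/m}^{i/m}Q_S$, so that $c(\mathbf y,S)=\langle\mathbf y,\mathbf u\rangle/m$. Let $\mathbb P'$ be the law of independent signs with means $u_i$. Its relative entropy with respect to uniform signs is $\sum_id(u_i)\le mI_s$, by Jensen's inequality.

Under $\mathbb P'$, a column satisfies the event $E=\{\xi_j\ge c(\mathbf y,S)-m^{-1/3}\}$ with probability at least $1-m^{-1/3}$, by Chebyshev's inequality. The data processing inequality for relative entropy gives
$$\mathbb P(E)\ge\exp\Big(-\frac{mI_s+\log2}{\mathbb P'(E)}\Big)=e^{-m(I_s+o(1))}.$$
Since $n'=e^{m(\beta+o(1))}$, one of the $n'$ columns satisfies $E$ with probability tending to one, uniformly in $\mathbf y$. By (3.2), $\mathcal E\le o(1)$. Theorem 1.1, in the form noted after its proof, now gives all the claims. $\square$

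## 4. FURTHER EXTENSIONS

### 4.1. The $\ell_1$ loss and outliers

Universality can also fail when $m$ is proportional to $n$. With $w=0$, the next result gives the limit of the non-universal quantity plotted in [7, Fig. 1.5]. Taking $w=0$ with some probability, and nonzero otherwise, models sparse corruption.

**Proposition 4.1.** *Let the entries of $\mathbf A$ be i.i.d. copies of a bounded variable $a$ with mean zero and variance one. Let $w$ be bounded and independent of $\mathbf a$. Fix $0<\alpha\le1$, and let $m\to\infty$ with $n/m\to\gamma\in(0,\infty)$. Then, in probability,*
$$\min_{\|\mathbf x-\mathbf e_1\|_2\le\alpha}\frac{\|\mathbf{Ax}-\mathbf w\|_1}m\ \longrightarrow\ \sup_{-1\le Y\le1}\ \min_{\substack{(t-1)^2+r^2\le\alpha^2\\ r\ge0}}\Big\{c(Y,ta+rg-w)-r\sqrt\gamma\,\|Y\|_{L^2}\Big\},$$
*where $a$, $w$ and $g\sim\mathcal N(0,1)$ are independent.*

*Proof.* Here $L$ is the indicator of $[-1,1]^m$. Denote the inner minimum above by $J(Y)$. For nonzero $\mathbf y$ in this cube, put $\boldsymbol\xi=\mathbf A^T\mathbf y/m=(\xi_1,\boldsymbol\xi')$.

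The coordinates of $\sqrt m\,\boldsymbol\xi/|\mathbf y|$ are i.i.d., have unit variance and are uniformly subgaussian. Hence, uniformly in $\mathbf y$,
$$\mathbb E\|\boldsymbol\xi\|_\infty=O\Big(\sqrt{\tfrac{\log n}m}\Big),\qquad\mathbb E\big|\|\boldsymbol\xi'\|_2-\sqrt\gamma\,|\mathbf y|\big|\to0,$$
and $\|\boldsymbol\xi'\|_\infty/\|\boldsymbol\xi'\|_2\to0$ in probability. Lindeberg's theorem and equality of second moments give $W_2(\langle\mathbf a,\mathbf v\rangle,\|\mathbf v\|_2g)\to0$ whenever $\|\mathbf v\|_2\le1$ and $\|\mathbf v\|_\infty\to0$. The choice $\mathbf x=(t,-r\boldsymbol\xi'/\|\boldsymbol\xi'\|_2)$ therefore bounds the expectation in (2.2) above by $J(\mathbf y)+o(1)$.

Conversely, write a feasible point as $\mathbf x=t\mathbf e_1+\mathbf u+\mathbf v$, where $\mathbf u$ contains those coordinates after the first that exceed $n^{-1/4}$ in magnitude. Then $\|\mathbf u\|_1\le n^{1/4}$, so $\langle\boldsymbol\xi,t\mathbf e_1+\mathbf u\rangle$ is negligible, uniformly in $\mathbf x$. By Lemma 2.1(d), deleting $\mathbf u$ does not increase the similarity. Taking $r=\|\mathbf v\|_2$ gives the lower bound $J(\mathbf y)-o(1)$.

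The function $J$ is continuous in $W_2$, and empirical laws become dense among laws on $[-1,1]$. Theorem 2.1 finishes the proof. $\square$

For $w=0$, the limit tends to $(1-\alpha)\mathbb E|a|$ as $\gamma\to0$. It therefore depends on the distribution of the entries.

### 4.2. The estimation error

Since $f$ is arbitrary, perturbing it gives information about the minimizer.

**Corollary 4.1.** *In the setting of Theorem 2.1, let $\varphi$ be continuous, and suppose that $f\pm\tau\varphi$ are convex for some $\tau>0$. Let $\Psi(t)$ be (2.2) for the regularizer $f+t\varphi$. With probability at least $1-Ce^{-m^{1/6}}$, every minimizer $\hat{\mathbf x}$ of (1.1) satisfies*
$$\frac{\Psi(\tau)-\Psi(0)-Cm^{-1/45}}\tau\ \le\ \varphi(\hat{\mathbf x})\ \le\ \frac{\Psi(0)-\Psi(-\tau)+Cm^{-1/45}}\tau.$$

*Proof.* The corresponding optimal values satisfy $\Phi(\pm\tau)\le\Phi(0)\pm\tau\varphi(\hat{\mathbf x})$. Apply Theorem 2.1 three times. $\square$

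If $f$ is $\lambda$-strongly convex, this applies to the squared error $\varphi(\mathbf x)=\|\mathbf x-\mathbf x_0\|_2^2/2$ for every $\tau\le\lambda$.

## 5. CONCLUDING REMARKS

To leading order, a concentrated ensemble enters (1.1) in only two ways: through the scalar laws of its residuals, and through fixed weighted sums of its rows. Propositions about universality concern the case in which these behave as they do for a Gaussian matrix. Sections 3 and 4.1 show that the formula also covers cases in which they do not.

The result has limits. Convexity cannot be dropped. For the nonconvex set $\mathcal T=\{(\mathbf e_1+\mathbf e_j)/\sqrt2:j\ge2\}$ with $n/2^m\to\infty$, some column of $\mathbf B$ is the negative of the first with high probability, so $\sigma_{\mathcal T}(\mathbf B)=0$. Yet choosing $\mathbf y$ distributed approximately as $(b_1+b_2)/\sqrt2$ gives $\mathcal E\ge1/2-o(1)$. Accordingly, we make no claim about the RSV on the intersection of a cone with the sphere.

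The formula also does not distinguish an RSV of zero from one of order $o(\sqrt m)$, and we have not optimized the exponent $1/45$. Finally, randomly sampled Fourier rows do not satisfy (2.1) with a dimension-free constant, so that question from [1] is not settled here.

## 6. REFERENCES

[1] S. Oymak and B. Hassibi, "The proportional mean decomposition: A bridge between the Gaussian and Bernoulli ensembles," in *Proc. IEEE ICASSP*, 2015.

[2] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inform. Inference*, vol. 3, 2014.

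[5] M. Stojnic, "A framework to characterize performance of LASSO algorithms," arXiv:1303.7291, 2013.

[6] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[7] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inform. Inference*, vol. 7, 2018; arXiv:1511.09433.

[8] E. Abbasi, F. Salehi, and B. Hassibi, "Universality in learning from linear measurements," arXiv:1906.08396, 2019.

[9] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, vol. 51, 2023.

[10] A. Montanari and B. Saeed, "Universality of empirical risk minimization," in *Proc. COLT*, 2022.

[11] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probab. Theory Related Fields*, vol. 170, 2018.

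[12] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz, "When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling," preprint, 2025.

[13] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," preprint, 2026.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[15] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[16] V. D. Milman, "A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies," *Funct. Anal. Appl.*, vol. 5, 1971.

[17] S. Mendelson, "Dvoretzky type theorems for subgaussian coordinate projections," *J. Theoret. Probab.*, vol. 29, 2016.
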